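\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}

\title{Polynomial Time Asymptotically Time-Optimal Multi-Robot Path Planning
among Periodic Tall Buildings in Low Airspace at Any Density Below One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For routing a dense fleet of labeled aerial vehicles among periodically
arranged tall buildings, we give a polynomial time algorithm whose makespan is
compared with the true optimum $\OPT$ of each instance. More precisely, fix a
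connected building pattern, a density $\rho<1$, and $\eps>0$. On an
$m_1\times m_2\times m_3$ grid carrying this pattern, with
$m_1\ge m_2\ge m_3$ and $m_3$ above a constant, the algorithm solves
\emph{every} instance of density at most $\rho$ within a makespan of
$\OPT+\eps m_1+O(m_3)$. Letting $\eps$ decrease slowly gives an optimality
ratio tending to $1$ whenever $m_3\to\infty$, $m_3=o(m_1)$, and
$\OPT=\Omega(m_1)$. Earlier guarantees were a constant factor for arbitrary
instances and $1.5$ for random instances on flat square grids. The usual lower
bounds cannot yield our result: we exhibit a pattern for which $\OPT$ exceeds
even the multi-commodity flow relaxation by a constant factor. Instead, we show
that random reflections confine most of an arbitrary plan to independent slabs
of constant height, which makes the problem convex. The constants are very
large, and the result is theoretical.
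\end{abstract}

\section{Introduction}
Multi-robot path planning (MRPP) asks for collision-free motions that bring
many robots to assigned goals as early as possible. A standard example is a
fleet of unmanned aerial vehicles (UAVs) flying on a 3D grid \cite{honig}.
Minimizing the makespan is NP-hard even on obstacle-free grids \cite{demaine},
so one asks how close to optimal a polynomial time method can be.

Guo, Feng, and Yu \cite{gfy} obtained a makespan of $m_1+2m_2+2m_3+o(m_1)$
for uniformly random instances of density at most $\frac13$ on an
$m_1\times m_2\times m_3$ grid. On a flat square grid, this is $1.5$ times
optimal. At density $\frac29$, their method also accommodates one tall building
in the middle of each $3\times3$ square. The guarantee rests on two features of
that setting: the buildings leave straight highways, and the distance lower
bound is close to the optimum. Other building patterns need have neither.
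Streets may wind and cross, and the optimum then depends on how well streams of
robots can be interleaved at junctions.

In this work, we determine that optimum algorithmically, to leading order, when
the airspace is wide and low. For every connected periodic pattern of tall
buildings, every $\rho<1$, and every $\eps>0$, we compute in polynomial time a
plan of makespan at most
\[
  \OPT+\eps m_1+O(m_3)
\]
for arbitrary starts and goals occupying at most a fraction $\rho$ of the free
vertices, provided that $m_3$ exceeds a constant (Theorem~\ref{t:main}). The
constant in $O(m_3)$ depends only on the pattern. For $m_3\to\infty$ with
$m_3=o(m_1)$, we obtain the ratio $1+o(1)$ on all instances with
$\OPT=\Omega(m_1)$, which include random ones (Corollary~\ref{c:ratio}). We
also show that the multi-commodity flow relaxation is not asymptotically tight
in this setting (Proposition~\ref{p:gap}).

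The algorithm cuts the airspace into slabs of constant height. A linear program
decides what share of the slabs runs each local traffic pattern, and robots
change slabs during short pauses. The difficulty is to show that little is lost
in this way. An optimal plan may avoid conflicts by letting some streams climb
steadily while others descend, so it cannot simply be cut into slabs. We cancel
this drift by turning all slabs upside down at random times and handing each
robot's task to a similar robot at the mirrored altitude
(Lemma~\ref{l:confine}).

\textbf{Related Work.}
Search-based solvers \cite{cbs,ecbs} and integer programming \cite{yulavalle}
give optimal or bounded-suboptimal plans on any map, without a polynomial bound
on the running time. On discretized simple polygons, coordinated motion
planning is fixed-parameter tractable in the number of robots \cite{deligkas}.
On obstacle-free grids, polynomial time constant-factor approximations are due
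to Demaine et al.\ \cite{demaine} and Yu \cite{yu18}. Fekete et al.\
\cite{fekete} study densely packed domains with non-rectangular boundaries. The
small constants for random instances in \cite{gy22,gfy,gy24} come from Rubik
Tables \cite{rubik}, a relative of three-phase routing on product graphs
\cite{acg}. We know of no published polynomial time $(1+\eps)$ guarantee for
dense labeled instances with obstacles.

We use the theorem of \cite{demaine} as a subroutine. Several other ideas are
borrowed. Rounding up a linear program over configurations comes from bin
packing \cite{fl,kk}, and shifted partitions from \cite{hm}. The choice of a
scale by an energy argument follows the regularity method \cite{szemeredi}. The
variance estimate in Lemma~\ref{l:confine} is a time-inhomogeneous form of a
bound from the Kipnis--Varadhan theory of Markov processes \cite{kv,klo}; we
prove the form that we need.

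\section{Preliminaries}
\subsection{Multi-Robot Path Planning among Tall Buildings}
A \emph{tile} is a $b\times b$ grid, $b\ge2$, in which some vertices are
blocked. We require that its free vertices be connected, and that two copies
placed side by side, in either axis direction, have adjacent free vertices.
This is what we mean by a connected building pattern. Let $a\ge2$ be the number
of free vertices and put $\alpha=a/b^2$. The buildings of \cite{gfy} correspond
to the $3\times3$ tile with its center blocked.

The \emph{footprint} $H$ is the graph of free vertices in an $m_1\times m_2$
rectangle paved with copies of the tile. The robots move on the Cartesian
product $\mathcal G=H\times[m_3]$, where $[g]$ denotes a path with $g$
\emph{levels} and $m_1\ge m_2\ge m_3\ge3$. Buildings therefore cannot be
overflown. The vertices above one vertex of $H$ form a \emph{column}. The
vertex set $V$ of $\mathcal G$ has size $\alpha m_1m_2m_3$.

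An instance gives distinct start vertices and distinct goal vertices for $n$
labeled robots. Its \emph{density} is $n/|V|$, and parts of the map may be
completely full. In each step of a \emph{plan}, every robot waits or crosses
one edge. Two robots may not share a vertex or cross an edge in opposite
directions. A robot may enter a vertex that another is leaving. The
\emph{makespan} is the number of steps, and $\OPT$ is its minimum. Deleting
robots from a plan leaves a plan.

We write $m=m_1$ and $h=m_3$. Constants hidden in $O(\cdot)$ depend only on the
tile. Horizontal distances are measured in the maximum norm.

\subsection{Local Reconfiguration}
\begin{theorem}[Constant Stretch {\cite[Theorem 4]{demaine}}]\label{t:stretch}
Consider any number of labeled robots on an obstacle-free rectangular 2D grid
with both sides at least $3$. If every goal is within distance $d$ of its
start, a plan of makespan $O(d)$ can be computed in polynomial time.
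\end{theorem}

\begin{lemma}\label{l:local}
Let $g\ge3$ and $m_2\ge3b$. The following plans can be computed in polynomial
time.
\begin{itemize}
\item[(a)] Any reconfiguration inside a \emph{tower}, that is, one tile times
$g$ consecutive levels, takes $O(g)$ steps without leaving the tower.
\item[(b)] Any reconfiguration of $H\times[g]$ with horizontal displacements at
most $d$ takes $O(d+g)$ steps.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Fill the empty vertices with virtual robots. Every permutation of a full
$2\times3$ grid is feasible \cite{demaine,yu18}, and every edge of a tower lies
in such a subgrid. Hence every permutation of a tower of bounded height takes
$O(1)$ steps. In general, number the vertices level by level and apply odd-even
transposition sort. Each of its $ag$ rounds consists of disjoint swaps on equal
or adjacent levels, and so takes $O(1)$ steps.

(b) Form the bipartite multigraph that joins the start tile of each robot to
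its goal tile. Its degrees are at most $ag$. By K\H{o}nig's theorem, its edges
can be properly colored with the $ag$ positions of a tower, which we call
\emph{sites}. Use (a) to put every robot on its site in its start tile. The
robots of one site form an instance on the grid of tiles, which
Theorem~\ref{t:stretch} solves in $O(d+1)$ steps.

One such step moves robots along disjoint cycles and paths of tiles, and each
path ends in a tile whose site is vacant. On the level of the site, choose
simple cycles and paths of $H$ through these tiles. Permute inside each tile so
that the moving robot stands on the exit vertex, and so that the last tile of a
path has its vacancy on the entry vertex. Advance everything on the chosen
cycles and paths by one edge. Then permute inside each tile to put the arriving
robot on the site and to return all other robots. By (a), applied to groups of
three to five levels, this takes $O(1)$ steps for all levels at once. Handle
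the $a$ sites of a level one after another, and finish with (a).
\end{proof}

In particular, there is an integer $C_1$, depending only on the tile, such that
$\OPT\le(C_1-1)m$.

\section{Methods}
We describe an algorithm, \textsc{SlabLP}, with error $O(\eps m+h)$. Rescaling
$\eps$ gives the bound stated above. We may assume that $\rho$ is rational and
that $w=1/\eps\ge10$ is an integer.

\subsection{Districts, Cells, and Blocks}
Cut each horizontal axis into $w^2$ intervals of whole tiles, as evenly as
possible. This divides the map into $q=w^4$ \emph{districts}. The \emph{color}
of a robot is the pair formed by its start district and its goal district. Let
$n_c$ be the number of robots of color $c$.

We fix the following constants in order:
\begin{gather*}
S_0=C_1w+3,\qquad \gamma_0=\min\{1-\rho,\tfrac1{2q}\},\\
\gamma=\frac{\gamma_0}{2S_0},\qquad \delta=\frac{\gamma}{20},\qquad
\frac1\eta=\Big\lceil \frac{C_2S_0}{\delta^{3}}\Big\rceil,\qquad
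\kappa=\frac w\eta,\\
M=\kappa^2(2w+1)^2+1,\qquad K=\lceil 2M(q^2+1)/\gamma\rceil,\\
\Lambda=wK\kappa^2 .
\end{gather*}
Here $C_2$ is a sufficiently large constant depending on the tile. The number
$\gamma$ is the fraction of levels kept in reserve, and $\eta$ bounds several
smaller losses. Lemma~\ref{l:confine}, applied with $q^2$ colors and these
$\Lambda$ and $\eta$, supplies a finite set $\Gamma$ of candidate slab heights,
all divisible by $b$. For $g\in\Gamma$, put
\[
 r=K\kappa^2g,\qquad L=wr=\Lambda g,\qquad R=\kappa r=L/\eta .
\]
We assume $h\ge h_0$, where $h_0$ is sufficiently large in terms of all these
constants. Then $m_1$ and $m_2$ are large as well. In particular, every
district has sides at most $\eps^2m+b$ and contains at least $|V|/(2q)$
vertices.

Partition the plane into $r\times r$ \emph{cells} aligned with the tiles, and
identify cells with their indices in $\mathbb Z^2$. A \emph{block} is any
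$\kappa\times\kappa$ square of cells inside the map. All blocks have the same
footprint. They fall into $\kappa^2$ \emph{classes} according to their position
modulo $\kappa$, and the blocks of one class are disjoint.

\subsection{A Linear Program over Traffic Patterns}
A \emph{pattern} is a plan with $L+g$ steps, for any number of robots, inside
one block times $g$ levels, in which all horizontal displacements are at most
$L$. The number of patterns is a constant. We call the robots of a pattern
\emph{seats}. A seat that moves horizontally from $p$ to $p'$ has \emph{type}
\[
 d=\lfloor (p'-p)/r\rfloor\in\{-w,\dots,w\}^2 .
\]
When pattern $P$ is placed in block $B$, let $n_P(Q-B,d)$ be the number of its
seats of type $d$ that start in cell $Q$. Let $n_P(d)$ be the sum of these
numbers over the cells of the block.

Time is divided into $S\le S_0$ \emph{stages} of
$\sigma=\lceil\eps m/L\rceil$ \emph{rounds} each. A \emph{ride} is a triple
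$(j,Q,d)$ of a round, a cell, and a type. Put $\lambda=4\eps^2m$. The rides
form a network, with an arc from $(j,Q,d)$ to $(j+1,Q',d')$ if
\begin{itemize}
\item $\|Q'-Q-d\|_\infty\le3$, or
\item round $j$ ends a stage and $\|Q'-Q-d\|_\infty\le\lambda/r$.
\end{itemize}
The source of color $c=(X,Y)$ is joined to the rides of the first round whose
cell $Q$ is within distance $\lambda$ of $X$. Its sink is joined to the rides
of the last round for which the cell $Q+d$ is within distance $\lambda$ of $Y$.

The program $\LP(g,S)$ asks for a flow $f_c$ of value $n_c$ for each color, and
for weights $y_{j,B,P}\ge0$, such that
\begin{align}
 \sum_c f_c(j,Q,d)&\le\sum_{B\ni Q}\sum_P y_{j,B,P}\,n_P(Q-B,d),\label{e:seats}\\
 \sum_P y_{j,B,P}&\le(1-\gamma)\frac{h}{g\kappa^2}\label{e:levels}
\end{align}
for all rides, and for all rounds and blocks, respectively. Here $f_c(j,Q,d)$
is the flow through a ride. Constraint \eqref{e:seats} gives every robot a
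seat. Constraint \eqref{e:levels} shares the slabs equally among the classes of
blocks.

\subsection{Turning a Solution into a Plan}\label{s:round}
Reserve $N=\lfloor h/r\rfloor$ \emph{decks} of $r$ consecutive levels. Each
deck has $K$ slabs of height $g$ for each class of blocks. All decks will run
the same schedule, obtained from a solution of $\LP(g,S)$ as follows.
\begin{enumerate}
\item Divide all flows and weights by $N$.
\item Replace the flow of each color $c$ by an integral flow of value
$\lceil n_c/N\rceil$ that uses each ride at most as much as before, rounded up.
It exists by the integrality of maximum flows.
\item For each round and block, use Carath\'eodory's theorem to keep at most
$M$ patterns, preserving the total weight and the number of seats for every
cell and type. Round each remaining positive weight up and add $q^2$ to it.
\item Distribute the robots of each color as evenly as possible among the decks,
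and assign them to the unit paths of the integral flow. Give each robot a seat
for each of its rides.
\end{enumerate}
In each round, the chosen copies of patterns run in the slabs that belong to
their blocks, with unused seats left empty. Between rounds,
Lemma~\ref{l:local}(b), applied in each deck, takes the robots to their next
seats. The same lemma, applied to $\mathcal G$, takes them from their starts to
their first seats and from their last seats to their goals.

\begin{algorithm}
\DontPrintSemicolon
\caption{\textsc{SlabLP}}
\KwIn{An instance on $\mathcal G$ of density at most $\rho$}
\ForEach{$g\in\Gamma$ and $S\in\{1,\dots,S_0\}$}{
  enumerate the patterns and solve $\LP(g,S)$\;
  \lIf{it is feasible}{build a plan as in Section~\ref{s:round}}
}
\Return the shortest plan found\;
\end{algorithm}

\section{Theoretical Analysis}
We begin with the lemma that relates arbitrary plans to slabs. A \emph{thread}
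is a walk in $H$ that may wait at vertices. A \emph{window} is a time interval
$[jL,(j+1)L]$ with $j$ an integer.

\begin{lemma}[Confinement to Slabs]\label{l:confine}
Given positive integers $k,\Lambda$ and a rational $\eta>0$, one can compute a
finite set $\Gamma$ of multiples of $b$, and integers $h_1,T_1$, with the
following property. Let $h\ge h_1$. Take a plan on $\mathcal G$ whose robots
have at most $k$ colors and whose number of steps $T$ is a positive multiple of
$T_1$. Then there are $g\in\Gamma$, with $L=\Lambda g$ dividing $T$, and $n$
colored threads such that:
\begin{itemize}
\item[(a)] At every time, there is a bijection from threads to robots that
preserves colors and columns.
\item[(b)] In each window, after some threads are declared \emph{lost}, the
others split into at most $h/g$ groups. Each group has a plan with $L+g$ steps
on $H\times[g]$, with one robot per thread. This robot starts and ends in the
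same columns as its thread, and stays in the tiles that the thread visits in
the window.
\item[(c)] The number of lost threads, summed over all windows, is at most
$\eta|V|T/L$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $C_0\ge1$ be the constant of Lemma~\ref{l:local}(a). Choose
$\theta\le\min\{\eta,1\}/12$ with $1/\theta$ an integer, and put
$F=2\Lambda^3/\theta^4$. Let $\Theta\ge C_0F/\theta^2$ be a multiple of
$2/\theta$, and let $I=3kF^2/\theta^2$. Put $g_i=b\Theta^i$ and
\[
 \Gamma=\{g_2,\dots,g_{I+1}\},\quad h_1=g_{I+1}/\theta,\quad T_1=\Lambda g_{I+1}.
\]
Let $h'$ be the largest multiple of $g_{I+1}$ not exceeding $h$.

\emph{Choosing the height.}
The \emph{mark} of a robot at time $t$ consists of its color and its vertical
displacement, in $\{-1,0,1\}$, during the next step. For each column, time
$t<T$, and mark, let $f$ be the indicator function of the levels, among the
lowest $h'$, that hold a robot with this mark. Let $E_i$ average a function
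over consecutive intervals of $g_i$ levels. These are nested orthogonal
projections, so
\[
 \sum_{i=1}^{I}\sum_f\|E_if-E_{i+1}f\|_2^2\le\sum_f\|f\|_2^2\le|V|T .
\]
Choose $i$ with the smallest summand. The functions $f$ have at most $3k|V|T$
entries in total, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{e:regular}
 \sum_f\|E_if-E_{i+1}f\|_1\le|V|T\sqrt{3k/I}=\theta|V|T/F .
\end{equation}
Put $s=g_i$ and $g=g_{i+1}$. Call the intervals of $s$ levels \emph{bands}, and
those of $g$ levels slabs. Let $z\mapsto z^*$ reflect each slab in its middle.
Since $\Theta$ is even, this pairs every band $J$ with a different band $J^*$.

At time $t$, in each column, pair as many robots as possible in $J$ with robots
of the same mark in $J^*$. For a given mark, the number left unpaired is
$|\sum_Jf-\sum_{J^*}f|$. This is at most the sum of $|E_if-E_{i+1}f|$ over
$J\cup J^*$. Thus \eqref{e:regular} bounds the number of unpaired robots in the
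lowest $h'$ levels, summed over all times. Let $\iota_t$ be the involution that
exchanges paired robots and fixes all others.

\emph{Random flips.}
Initially, one thread follows each robot, and a global sign $\xi\in\{\pm1\}$ is
chosen uniformly. Just before each step $t$, independently with probability
$p=F/L\le\frac12$, a \emph{flip} occurs. It negates $\xi$ and makes the thread
that follows robot $x$ follow $\iota_t(x)$ instead, for every $x$. Property (a)
is immediate.

If a thread follows a robot on level $z\le h'$, its \emph{virtual level} is $z$
when $\xi=1$ and $z^*$ when $\xi=-1$. If this robot is paired, a flip keeps the
virtual level in the same band. During step $t$, as long as the robot $x$ stays
in its slab, the virtual level changes by
\[
 \Delta_t(\xi,x)=\xi\cdot(\text{vertical displacement of $x$ in step $t$}).
\]

\emph{The drift cancels.}
Pick a thread uniformly at random, and let $\omega_t=(\xi,x)$ be its state
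during step $t$. This is a Markov chain, and every $\omega_t$ is uniformly
distributed. We use inner products for the uniform distribution. The transition
from $\omega_{t-1}$ to $\omega_t$ acts on functions as
\[
 A_t=(1-p)\,\mathrm{Id}+pU_t,\qquad U_t\phi(\xi,x)=\phi(-\xi,\iota_t(x)).
\]
The operator $U_t$ is a self-adjoint involution. Since $\iota_t$ preserves
marks, $U_t\Delta_t=-\Delta_t$. We claim that over any $L$ or fewer consecutive
steps $t_0,\dots,t_1$,
\begin{equation}\label{e:variance}
 \mathbb E\Big(\sum_t\Delta_t(\omega_t)\Big)^2\le\frac{2L}{p}=\frac{2L^2}{F}.
\end{equation}
Define $u_{t_1+1}=0$ and $u_t=\Delta_t+A_{t+1}u_{t+1}$. Thus $u_t(\omega_t)$ is
the conditional expectation of the sum from step $t$ on. Expanding the square
shows that the left side of \eqref{e:variance} is at most $2\Xi$, where
$\Xi=\sum_t\langle\Delta_t,u_t\rangle$. Put $u_t^-=(u_t-U_tu_t)/2$. Then
\begin{align*}
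 \|u_t\|^2-\|A_tu_t\|^2&=4p(1-p)\|u_t^-\|^2\ge2p\|u_t^-\|^2,\\
 \|u_t\|^2-\|A_{t+1}u_{t+1}\|^2&\le2\langle\Delta_t,u_t\rangle .
\end{align*}
Subtracting and summing over $t$ gives $p\sum_t\|u_t^-\|^2\le\Xi$. Moreover,
$\langle\Delta_t,u_t\rangle=\langle\Delta_t,u_t^-\rangle\le\|u_t^-\|$, so
$\Xi\le\sqrt{L\Xi/p}$. Hence $\Xi\le L/p$, which proves \eqref{e:variance}.

\emph{Lost threads.}
Declare a thread lost in a window in any of four cases.
\begin{enumerate}
\item The window contains more than $F/\theta$ flips. This has probability at
most $\theta$, by Markov's inequality.
\item The thread begins the window above level $h'$, or in the top or bottom
$4\theta g$ levels of its slab. There are at most $9\theta|V|$ such threads.
\item At some flip, it follows an unpaired robot in the lowest $h'$ levels. By
\eqref{e:regular}, the expected number of such events in all windows together
is at most $p\theta|V|T/F=\theta|V|T/L$.
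\item Some partial sum of its $\Delta_t$, taken from the start of the window,
exceeds $2\theta g$ in absolute value. Then the sum exceeds $\theta g$ in
absolute value at one of the $\Lambda/\theta$ multiples of $\theta g$ steps. By
\eqref{e:variance}, this has probability at most
$2\Lambda^3/(F\theta^3)=\theta$ for a random thread.
\end{enumerate}
The expected total is at most $12\theta|V|T/L$. Fix an outcome that satisfies
(c).

For a thread that is not lost, flips change the virtual level by at most
$Fs/\theta\le\theta g$ in total. By induction on time, its virtual level stays
within $3\theta g$ of its initial value, and the robots it follows never leave
the slab. Group these threads by slab, and place a robot at the column and
virtual level of each. Between flips, these robots execute a part of the given
plan or of its mirror image, so they do not collide. At a flip, each must move
within its column and band, and their target vertices are distinct.
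Lemma~\ref{l:local}(a), applied to every tile and band, does this in $C_0s$
steps. The flips add at most $C_0Fs/\theta\le g$ steps, which proves (b).
\end{proof}

We next consider the running time. \textsc{SlabLP} solves a constant number of
linear programs and performs polynomially many flow computations and calls to
Lemma~\ref{l:local}. It is deterministic and runs in time $|V|^{O(1)}$ times a
computable function of the tile, $\rho$, and $\eps$. The exponent does not
depend on $\rho$ or $\eps$.

\begin{proposition}[Makespan Upper Bound]\label{p:upper}
If $\LP(g,S)$ is feasible, with $g\in\Gamma$ and $S\le S_0$, then
Section~\ref{s:round} yields a plan of makespan at most
$S\eps m+O(\eps m+h)$.
\end{proposition}
\begin{proof}
Since $h<(N+1)K\kappa^2g$ and $N$ is large, the weights of one round and block
sum to at most $(1-\gamma)(1+1/N)K\le(1-\gamma/2)K$ after step 1. Step 3 adds
at most $M(q^2+1)\le\gamma K/2$. So the patterns fit in the $K$ slabs of the
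block's class, and they occupy disjoint regions.

Step 2 leaves unused rides unused, and adds less than $q^2$ to the total flow
through any other ride. By \eqref{e:seats}, such a ride has a seat in some
pattern kept in step 3. That step therefore adds at least $q^2$ seats to it.
Hence every robot has a seat in every round.

A round takes $L+g$ steps. A deck has height $r$, so by Lemma~\ref{l:local}(b)
the following pause takes $O(r)$ steps, or $O(\lambda)$ at the end of a stage.
The first and last reconfigurations take $O(\lambda+h)$ steps. The total is
\[
 S\sigma\,(L+O(r))+O(S\lambda+h).
\]
Now use $\sigma L\le\eps m+L$, $r=\eps L$, $S=O(1/\eps)$, and
$S_0L\le\eps m$.
\end{proof}

\begin{proposition}[Makespan Lower Bound]\label{p:lower}
For every instance of density at most $\rho$ with $h\ge h_0$, there are
$g\in\Gamma$ and $S\le S_0$ such that $\LP(g,S)$ is feasible and
$\OPT\ge S\eps m-4\eps m$.
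\end{proposition}
\begin{proof}
Pad an optimal plan with waiting steps so that its length $T$ is a positive
multiple of $T_1$ and $T\le\OPT+\eps m$. Apply Lemma~\ref{l:confine}. Extend
the threads to all times by letting them wait before time $0$ and after time
$T$. A thread of color $(X,Y)$ starts in $X$ and ends in $Y$. Put
\[
 S=\lceil T/(\sigma L)\rceil+2\le T/(\eps m)+3 .
\]
Then $S\le S_0$ and $S\eps m\le\OPT+4\eps m$. We construct a solution of
$\LP(g,S)$ in four steps.

\emph{Step 1: making room.}
An optimal plan may fill large regions completely, whereas \eqref{e:levels}
requires spare levels everywhere. We create them by letting the threads rest.

Let $\vol$ count the vertices of $\mathcal G$ in a set of districts. At any
time, the threads can be assigned fractionally to their own or to adjacent
districts so that each district $X$ receives at most $(1-\gamma_0)\vol(X)$. To
check Hall's condition, let $\mathcal X$ be a nonempty proper set of districts,
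and let $\mathcal X'$ consist of these and their neighbors. Then
\[
 (1-\gamma_0)\vol(\mathcal X')\ge\vol(\mathcal X')-\frac{|V|}{2q}
 \ge\vol(\mathcal X),
\]
and $\mathcal X$ holds at most $\vol(\mathcal X)$ threads by
Lemma~\ref{l:confine}(a). For the set of all districts, the condition follows
from $n\le\rho|V|$. A \emph{parking point} for a thread is obtained by drawing
a district from this assignment, and then a uniform point of its rectangle.

Choose a delay $\tau\in\{0,\dots,\sigma-1\}$ and a \emph{rest stage} among the
$S$ stages, uniformly and independently. Outside the rest stage, the threads
traverse the windows numbered $-\tau,-\tau+1,\dots$, one per round. Since
$(S-1)\sigma\ge T/L+\sigma$, they reach their ends. When the rest stage begins,
each thread jumps to a parking point for the current time. It waits there and
jumps back when the stage ends. In each round, a thread now has a starting
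point and a type.

\emph{Step 2: providing seats.}
Fix a round $j$. We list weighted patterns, each with a location in the plane,
that provide a seat of the right type for every thread. The \emph{cost} of a
pattern of weight $y$ is $yv$, where $v=\alpha R^2g$ is the number of vertices
in a block times $g$ levels.
\begin{itemize}
\item[(i)] If the threads are resting, or the window lies outside $[0,T]$, use
the pattern in which $v$ robots wait. Each thread contributes weight $1/v$ at
its own position, at cost $1$.
\item[(ii)] Otherwise, partition the plane into $R\times R$ squares aligned
with the cells. Take one square and one group from Lemma~\ref{l:confine}(b).
The threads of the group that start in the square, farther than $L$ from its
boundary, give a pattern. Locate it at the lower left corner of the square,
with weight $1$.
\item[(iii)] Each remaining thread is lost, or starts within $L$ of the
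boundary of a square. Take all translates of its walk by $b\mathbb Z^2$ that
fit in a block, on all $g$ levels. They move in lockstep and do not collide.
This pattern has at least $gR^2/(4b^2)$ seats, all of the thread's type. Locate
it at the thread's starting point, with the weight that provides one seat. Its
cost is at most $4a$.
\end{itemize}
Let $\mu_P(W)$ be the expected weight of pattern $P$ located in a set $W$. Let
$x_d(W)$ be the expected number of threads of type $d$ that start the round in
$W$. Writing $W^+$ for the $R$-neighborhood of $W$, we have
\begin{equation}\label{e:cover}
 x_d(W)\le\sum_P\mu_P(W^+)\,n_P(d).
\end{equation}

\emph{Step 3: bounding the cost.}
Let $W$ be an axis-parallel rectangle with sides at least $\delta m_1$ and
$\delta m_2$, and with area $|W|$. Both sides are much larger than $R/\eta$. We
bound the expected cost located in $W$, in units of $\alpha h|W|$.

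With probability $1/S$, round $j$ lies in the rest stage. The expected cost is
then at most $1-\gamma_0$, by Step 1. Otherwise, (i) or (ii) costs at most
$1+O(\eta)$, since a column holds at most $h$ threads and there are at most
$h/g$ groups. Threads near the boundaries of squares cost $O(L/R)=O(\eta)$.

Each window is traversed in round $j$ with probability at most $1/\sigma$. By
Lemma~\ref{l:confine}(c), the expected number of lost threads in the entire map
is at most $\eta|V|T/(\sigma L)\le\eta S|V|$. They cost $O(\eta S/\delta^2)$.
The total is at most
\[
 1-\gamma_0/S+O(\eta S_0/\delta^2)\le1-\tfrac32\gamma,
\]
by the choice of $\gamma$ and $C_2$. That is,
\begin{equation}\label{e:cost}
 v\sum_P\mu_P(W)\le(1-\tfrac32\gamma)\,\alpha h|W| .
\end{equation}

\emph{Step 4: averaging over translations.}
Inequality \eqref{e:cost} holds only for large rectangles. Periodicity lets us
turn it into a bound for each block. Choose an offset $o$ uniformly from
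$[\delta m_1,2\delta m_1]\times[\delta m_2,2\delta m_2]$, independently of
everything else. If a thread starts round $j$ at $p$ and has type $d$, assign
to it the ride $(j,Q,d)$, where $Q$ is the cell containing
\[
 \hat p=(1-3\delta)p+o .
\]
The point $\hat p$ is within $2\delta m$ of $p$, and at distance at least
$\delta m_2$ from the boundary of the map. Hence all $\kappa^2$ block positions
containing $Q$ lie inside the map.

These rides form a path from the source to the sink of the thread's color.
Indeed, the factor $1-3\delta$ changes the displacement in one round by at most
$3\delta L\le r$, so the next cell is within $3$ of $Q+d$. A jump to or from a
parking point occurs at a stage boundary and has length at most
$2\eps^2m+2b$. This fits within $\lambda$, together with the errors $2\delta m$
and $O(r)$. Summing these paths over the threads of color $c$ and taking
expectations gives a flow $f_c$ of value $n_c$.

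Given $p$, the probability that $\hat p\in Q$ is at most
$\beta=r^2/(\delta^2m_1m_2)$. It is zero unless $p$ lies in a certain rectangle
$W_Q$, with sides $(\delta m_i+r)/(1-3\delta)$ for $i=1,2$. For a block $B$,
the set $W_B=\bigcup_{Q\subset B}W_Q^+$ is a rectangle whose sides lie between
$\delta m_i$ and $(1+4\delta)\delta m_i$. Define
\[
 y_{j,B,P}=\beta\,\mu_P(W_B).
\]
Suppose that $Q$ carries flow. As $B$ ranges over the blocks containing $Q$,
the cell $Q$ takes each position in a block exactly once. By \eqref{e:cover},
\begin{align*}
 \sum_{B\ni Q}\sum_Py_{j,B,P}\,n_P(Q-B,d)
 &\ge\beta\sum_P\mu_P(W_Q^+)\,n_P(d)\\
 &\ge\beta\,x_d(W_Q),
\end{align*}
and the last expression is at least the flow through $(j,Q,d)$. This proves
\eqref{e:seats}. Finally, \eqref{e:cost} gives
\[
 \sum_Py_{j,B,P}\le(1-\tfrac32\gamma)(1+4\delta)^2\frac{r^2h}{R^2g}
 \le(1-\gamma)\frac{h}{g\kappa^2},
\]
which is \eqref{e:levels}.
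\end{proof}

Combining Propositions~\ref{p:upper} and~\ref{p:lower} and rescaling $\eps$
gives the main result.

\begin{theorem}[Near-Optimality on Every Instance]\label{t:main}
For every tile there is a constant $C$ with the following property. For every
$\rho<1$ and $\eps>0$, there are a constant $h_0$ and a deterministic
polynomial time algorithm that, on every instance of density at most $\rho$
with $m_1\ge m_2\ge m_3\ge h_0$, returns a plan of makespan at most
\[
 \OPT+\eps m_1+Cm_3 .
\]
\end{theorem}

\begin{corollary}[Asymptotic Optimality Ratio]\label{c:ratio}
Fix a tile and $\rho<1$. A single polynomial time algorithm has makespan
$\OPT+o(m_1)$ on all instances of density at most $\rho$, as $m_3\to\infty$
with $m_3=o(m_1)$. Its optimality ratio tends to $1$ if $\OPT=\Omega(m_1)$. The
latter holds with high probability for uniformly random starts and goals with
$n\to\infty$.
\end{corollary}
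\begin{proof}
All constants are computable. Let $\eps$ decrease so slowly with $m_3$ that
$h_0$ and the constant factor in the running time are at most $m_3$. In a
random instance with $n\to\infty$, some robot must travel at least $m_1/2$ with
high probability.
\end{proof}

The linear program also shows that, up to the same error, the optimum depends
only on the coarse demand per level.

\begin{corollary}[Dependence on Demand per Level]
Consider two instances of density at most $\rho$ on the same footprint, with
heights $h,h'$ between $h_0$ and $m_2$. If their color counts satisfy
$n_c/h=n'_c/h'$ for all $c$, then their optimal makespans differ by
$O(\eps m_1+h+h')$.
\end{corollary}
\begin{proof}
Multiplying a solution of $\LP(g,S)$ for the first instance by $h'/h$ gives one
for the second. Apply Propositions~\ref{p:lower} and~\ref{p:upper} in both
directions.
\end{proof}

Finally, we show that a simpler linear program would not suffice. The
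\emph{flow relaxation} \cite{yulavalle} lets each robot split into a fractional
unit flow over time. At each time, every vertex has capacity one, and the two
directions of every edge share capacity one. The least feasible horizon is a
lower bound on $\OPT$, and it is at least the largest start-goal distance.

\begin{proposition}[The Flow Relaxation Is Not Tight]\label{p:gap}
There are a tile and a constant $\theta>0$ with the following property. For all
large $m_1=m_2$ divisible by $b$, and all even $m_3$ with $4\le m_3\le m_1$,
some instance of density at most $\frac13$ has a flow relaxation of value at
most $D+O(m_3)$, while $\OPT>(1+\theta)D$, where
$D=\lfloor\theta m_1\rfloor$.
\end{proposition}
\begin{proof}
\emph{The map.}
Take the kagome lattice. It consists of three families of parallel lines,
crossing in pairs, with unit segments between consecutive crossings. Along a
line, the segments are alternately sides of upward and downward triangles.
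Direct the families at mutual angles of $120^\circ$, so that every triangle is
a directed cycle. An affine image of the lattice consists of the lines
$x\in\frac14+\mathbb Z$, $y\in\frac14+\mathbb Z$, and
$y-x\in\frac12+\mathbb Z$. Its part in the unit square is connected and has
three crossings.

Draw this part in a large tile, using corridors of width one that meet only at
the crossings. Put the crossings on vertices of equal parity. Let the corridors
wind so that the sides of upward triangles have $\ell$ edges and those of
downward triangles have $\ell+2$, where $\ell\equiv2\pmod4$ is large.

For each family, there is a potential on $H$ that increases by $1$ along every
directed edge of the family and changes by at most $\frac23$ along every other
edge. To obtain it, take $\ell+1$ times the projection of the original lattice
on the family's direction. Correct it by at most $1$ at the crossings on the
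family's lines, and interpolate along the corridors.

\emph{The instance.}
Let $Z$ be the number of tiles in a central square of side about $m_1/2$. For
each vertex of $H$ in this square and each line through it, put $m_3/2$ robots
in its column. Their goals lie in the column $D$ edges further along that line.
There are $3(\ell+1)m_3Z$ robots, and the density is at most $\frac13$.

By averaging over cyclic shifts of the levels and using
Lemma~\ref{l:local}(a), the relaxation can spread each robot uniformly over its
column in $O(m_3)$ steps. All robots then advance for $D$ steps, with load at
most $\frac12$ per line at each vertex. They are gathered at their goals in the
same way.

\emph{An odd cycle of conflicts.}
On one level, consider the trajectories that advance along a directed line in
every step. An \emph{event} is a crossing, a level, and a time. Exactly two
such trajectories pass through it, and we say that they conflict. Following
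three conflicts around an upward triangle leads from a trajectory to the same
one delayed by $3\ell$. For a downward triangle, the delay is $3(\ell+2)$. Do
the former $(\ell+2)/2$ times, and the latter in reverse $\ell/2$ times. This
gives a closed walk of $3(\ell+1)$ conflicts, an odd number. Let $t^*$ be the
time span of its events.

\emph{The lower bound.}
Suppose that a plan has $\lfloor(1+\theta)D\rfloor$ steps. Call a step of a
robot \emph{forward} if it follows a directed edge of the robot's own family.
The robot's potential must increase by $D$, so at most $3\theta D$ of its steps
are not forward. Call an event \emph{clean} if it is occupied by a robot whose
previous $t^*$ and next $t^*$ steps are forward.

A run of $u$ forward steps contains at least $u/(\ell+1)-O(1)$ clean events. So
there are at least $(1-O(\theta))\,3m_3ZD$ clean events in total. Only
$(1+O(\theta))\,3m_3ZD$ events lie within the time horizon and within distance
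$2D$ of the central square. Hence all but $O(\theta)m_3ZD$ of these are clean.

The closed walk has $\Omega(m_3ZD)$ translates, in space, level, and time, that
lie in this range. Every event belongs to $O(1)$ of them. For small $\theta$,
some translate therefore has only clean events. At each of these events,
exactly one of the two trajectories is followed by a robot throughout the time
span of the translate. This properly two-colors a closed walk of odd length, a
contradiction.
\end{proof}

\section{Conclusion}
We have shown that, among periodic tall buildings and at any fixed density
below one, the minimum makespan of every instance can be attained in polynomial
time up to $\eps m_1+O(m_3)$, once the number of levels exceeds a constant.
Apart from an initial and a final rearrangement, the plan consists of identical
decks of constant height that never interact.

Several restrictions remain. The guarantee does not give a ratio near $1$ when
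$m_3$ is comparable to $m_1$, because the random reflections discard vertical
progress. Periodicity is used to spread the lost threads evenly, so random and
arbitrary footprints are not covered. Fully occupied maps are also excluded,
since the rounding needs spare levels. Finally, $h_0$ and the number of
patterns are far too large for implementation, and we report no experiments. It
would be useful to know how well the linear program performs with a small
library of patterns.

\begin{thebibliography}{99}\footnotesize
\bibitem{honig} W.~H\"onig, J.~A. Preiss, T.~K.~S. Kumar, G.~S. Sukhatme, and
N.~Ayanian, ``Trajectory planning for quadrotor swarms,'' \emph{IEEE Trans.
Robotics}, vol.~34, no.~4, 2018.
\bibitem{demaine} E.~D. Demaine, S.~P. Fekete, P.~Keldenich, H.~Meijer, and
C.~Scheffer, ``Coordinated motion planning: Reconfiguring a swarm of labeled
robots with bounded stretch,'' \emph{SIAM J. Comput.}, vol.~48, no.~6, 2019.
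Theorem numbering as in arXiv:1801.01689.
\bibitem{gfy} T.~Guo, S.~W. Feng, and J.~Yu, ``Polynomial time
near-time-optimal multi-robot path planning in three dimensions with
applications to large-scale UAV coordination,'' arXiv:2207.02735, 2022.
\bibitem{cbs} G.~Sharon, R.~Stern, A.~Felner, and N.~R. Sturtevant,
``Conflict-based search for optimal multi-agent pathfinding,'' \emph{Artificial
Intelligence}, vol.~219, 2015.
\bibitem{ecbs} M.~Barer, G.~Sharon, R.~Stern, and A.~Felner, ``Suboptimal
variants of the conflict-based search algorithm for the multi-agent pathfinding
problem,'' in \emph{Symp. Combinatorial Search}, 2014.
\bibitem{yulavalle} J.~Yu and S.~M. LaValle, ``Optimal multirobot path planning
on graphs: Complete algorithms and effective heuristics,'' \emph{IEEE Trans.
Robotics}, vol.~32, no.~5, 2016.
\bibitem{deligkas} A.~Deligkas, E.~Eiben, R.~Ganian, and I.~Kanj, ``Coordinated
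motion planning is FPT on discretized simple polygons,'' arXiv:2605.07570,
2026.
\bibitem{yu18} J.~Yu, ``Constant factor time optimal multi-robot routing on
high-dimensional grids in mostly sub-quadratic time,'' arXiv:1801.10465, 2018.
\bibitem{fekete} S.~P. Fekete, R.~Kosfeld, P.~Kramer, J.~Neutzner, C.~Rieck,
and C.~Scheffer, ``Coordinated motion planning: Multi-agent path finding in a
densely packed, bounded domain,'' arXiv:2409.06486, 2024.
\bibitem{gy22} T.~Guo and J.~Yu, ``Sub-1.5 time-optimal multi-robot path
planning on grids in polynomial time,'' in \emph{Robotics: Science and
Systems}, 2022.
\bibitem{gy24} T.~Guo and J.~Yu, ``Expected 1.x makespan-optimal multi-agent
path finding on grid graphs in low polynomial time,'' arXiv:2408.05385, 2024.
\bibitem{rubik} M.~Szegedy and J.~Yu, ``Rubik tables and object
rearrangement,'' \emph{Int. J. Robotics Research}, vol.~42, 2023.
\bibitem{acg} N.~Alon, F.~R.~K. Chung, and R.~L. Graham, ``Routing permutations
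on graphs via matchings,'' \emph{SIAM J. Discrete Math.}, vol.~7, no.~3, 1994.
\bibitem{fl} W.~Fernandez de la Vega and G.~S. Lueker, ``Bin packing can be
solved within $1+\eps$ in linear time,'' \emph{Combinatorica}, vol.~1, 1981.
\bibitem{kk} N.~Karmarkar and R.~M. Karp, ``An efficient approximation scheme
for the one-dimensional bin-packing problem,'' in \emph{Proc. FOCS}, 1982.
\bibitem{hm} D.~S. Hochbaum and W.~Maass, ``Approximation schemes for covering
and packing problems in image processing and VLSI,'' \emph{J. ACM}, vol.~32,
no.~1, 1985.
\bibitem{szemeredi} E.~Szemer\'edi, ``Regular partitions of graphs,'' in
\emph{Probl\`emes combinatoires et th\'eorie des graphes}, CNRS, 1978.
\bibitem{kv} C.~Kipnis and S.~R.~S. Varadhan, ``Central limit theorem for
additive functionals of reversible Markov processes and applications to simple
exclusions,'' \emph{Comm. Math. Phys.}, vol.~104, 1986.
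\bibitem{klo} T.~Komorowski, C.~Landim, and S.~Olla, \emph{Fluctuations in
Markov Processes}. Springer, 2012.
\end{thebibliography}
\end{document}
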